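# Kernel Matrix Concentration from Midpoints: A Short Proof for Scalable Multiple Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give an elementary proof of the main theorem of Liang et al. (2024). It states that, for an isotropic Gaussian mixture in dimension $d$, the normalized Gaussian kernel matrix lies within Frobenius distance $\mathcal O(1/\sqrt d)$ of its expectation. Existing proofs treat the mean and the tail of this distance separately, and obtain both from the Gaussian concentration theorem. We instead compare the data with an independent copy and condition on the midpoints. A difference of two squares then reduces the whole theorem to a one-dimensional Gaussian integral. The proof quotes no concentration result and gives the full tail bound with the explicit constant $4$. We also give a short independent proof of the anchor approximation guarantee in the same work.

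## 1. Introduction

Kernel clustering works with a random matrix, while the cluster structure is most visible in the expectation of that matrix. A bound on the distance between the two therefore explains why the observed kernel is useful. Liang et al. (2024) base their scalable multiple kernel clustering (SMKC) method on such a bound. Their Theorem 4.2 says that, for $n$ samples with noise level at most $\sigma_\infty$ and a Gaussian kernel of width $\delta$,
$$
\frac1n\|\mathbf K-\mathbb E\mathbf K\|_{\mathrm F}\precsim\frac{\sigma_\infty}{\delta\sqrt d}\Big(1+\frac{\xi}{\sqrt n}\Big)
$$
with probability at least $1-e^{-\xi^2}$.

Their proof, like the earlier one of Amini & Razaee (2021), rests on the concentration of arbitrary Lipschitz functions of a Gaussian vector. We show that this tool is unnecessary, because the kernel depends on the data only through Euclidean distances. We make two contributions.

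1. We prove the main theorem at full strength from one identity for Euclidean norms, Jensen's inequality and Markov's inequality. The entire proof is Section A.1.
2. We prove the anchor approximation bounds of Liang et al. (their Theorem 5.2 and Corollary 5.3) by a single induction. This part is not needed for the main theorem.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 states the main theorem and explains the method. Section 5 compares the proofs and treats anchor sampling. Section 6 concludes, and the proofs are in the appendix.

## 2. Related Work

Two lines of work are relevant: concentration of kernel matrices and approximation by sampled columns.

### 2.1. Concentration of Kernel Matrices

El Karoui (2010) studies kernel matrices of signal-plus-noise data in high dimension. The closest earlier result is Theorem 1 of Amini & Razaee (2021), which covers Lipschitz kernels and a class of distributions containing the Gaussians. It is stated in operator norm, and its proof uses a Frobenius second-moment bound and the concentration property of the stacked noise vector. Liang et al. (2024) use the same two-stage scheme for the Frobenius norm.

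Short proofs of Gaussian concentration itself interpolate between two independent copies. The Maurey–Pisier argument (Pisier, 1986) integrates a gradient along a rotation, and Houdré (2024) uses a covariance representation. From the former we borrow the idea of symmetrizing and then passing to another independent Gaussian pair. Our observation is that, for a radial kernel, the classical pair formed by the sum and the difference already suffices, so no interpolation is needed.

### 2.2. Approximation by Sampled Columns

Our second proof combines known ingredients, which we reprove in the form needed. The martingale method for sampling without replacement goes back to Serfling (1974), and Schneider (2016) gives a vector-valued version. The use of $\cosh$ for vector martingales follows Pinelis (1994). The projector bound is the form of the Davis–Kahan theorem obtained from the curvature lemma of Vu & Lei (2013).

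## 3. Notations and Assumptions

**Mathematical notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or trace inner product. The symbol $\precsim$ hides a constant factor, and $[n]=\{1,\dots,n\}$. The main theorem concerns one view at a time, so the view index is omitted until Section 5.

**Assumption 3.1.** The samples $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ are independent. If sample $i$ belongs to cluster $p\in[k]$, then $\mathbf x_i\sim\mathcal N(\boldsymbol\mu_p,(\sigma_p^2/d)\mathbf I_d)$. We put $\sigma_\infty=\max_p\sigma_p$.

This is the model of Liang et al. As in their proofs, the labels are fixed and $\sigma_p/\sqrt d$ is the standard deviation of each coordinate.

## 4. Motivation and Method

We first state the main theorem and then describe the idea of its proof.

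### 4.1. Deviation from the Expectation Kernel Matrix

**Theorem 4.1** (Theorem 4.2 of Liang et al., with an explicit constant). *Let Assumption 3.1 hold, and let $K_{ij}=\exp(-\|\mathbf x_i-\mathbf x_j\|^2/(2\delta^2))$ with $\delta>0$. For every $\xi\ge0$, with probability at least $1-e^{-\xi^2}$,*
$$
\Big\|\frac1n\mathbf K-\frac1n\mathbb E\mathbf K\Big\|_{\mathrm F}\le\frac{4\sigma_\infty}{\delta\sqrt d}\Big(1+\frac{\xi}{\sqrt n}\Big).
$$

**Remark.** There is no restriction on $n$, $d$, the width or the means. The proof applies unchanged to any kernel $f(\|\mathbf x-\mathbf y\|)$ with $f$ being $L$-Lipschitz, and to independent Gaussian samples with covariances at most $\tau^2\mathbf I_d$. The bound is then $\sqrt{32}\,L\tau(1+\xi/\sqrt n)$.

### 4.2. Proposed Method

The obstacle is that a noise vector has length about $\sigma_p$, so the triangle inequality alone loses the factor $1/\sqrt d$. Its component in any *fixed direction*, however, has exactly the desired size $\sigma_p/\sqrt d$.

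Midpoints supply such a direction. Write a Gaussian vector and its independent copy as $\mathbf m+\mathbf w$ and $\mathbf m-\mathbf w$. The large term $\|\mathbf w\|^2$ cancels in
$$
\|\mathbf m+\mathbf w\|^2-\|\mathbf m-\mathbf w\|^2=4\langle\mathbf m,\mathbf w\rangle. \tag{1}
$$
Only the component of $\mathbf w$ along $\mathbf m$ remains, and $\mathbf m$ is independent of $\mathbf w$. We apply this to every pairwise distance and group the resulting terms by sample. Given the midpoints, the $n$ groups are independent, which produces the term $\xi/\sqrt n$.

## 5. Theoretical Analysis

We discuss 1) what the new proof saves and 2) the approximation guarantee of SMKC.

**1. Comparison with existing proofs.** The proof of Liang et al. computes the Lipschitz constant of one entry, applies Gaussian concentration in dimension $2d$, and integrates the tail to bound $\mathbb E\|\mathbf K-\mathbb E\mathbf K\|_{\mathrm F}$. It then computes the Lipschitz constant of the whole matrix and applies Gaussian concentration again in dimension $nd$. The first stage can be shortened with the Gaussian Poincaré inequality, at the price of quoting another theorem.

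Section A.1 replaces both stages, and the theorem they quote, by one exponential moment. It uses only two facts about Gaussians: uncorrelated jointly Gaussian vectors are independent, and $\mathbb Ee^{g^2}=(1-2a)^{-1/2}$ for a scalar $g\sim\mathcal N(0,a)$ with $a<1/2$.

**2. The degree of approximation.** Let $\mathcal M_k(\mathbf B)=\boldsymbol\Pi\mathbf B$ be the rank-$k$ truncated SVD, where $\boldsymbol\Pi$ projects onto $k$ leading eigenvectors of $\mathbf B\mathbf B^\top$. On inputs $\mathbf A_1,\dots,\mathbf A_V$, SMKC starts from $\widetilde{\mathbf A}_v^{(1)}=\mathcal M_k(\mathbf A_v)$ and iterates
$$
\mathbf A^{(r)}=\mathcal M_k\Big(\frac1V\sum_{v=1}^V\widetilde{\mathbf A}^{(r)}_v\Big),\qquad
\widetilde{\mathbf A}^{(r+1)}_v=\mathcal M_k\Big(\frac{\mathbf A_v+\mathbf A^{(r)}}2\Big). \tag{2}
$$

Fix the data, and hence the Gaussian kernel matrices $\mathbf K_1,\dots,\mathbf K_V$. Draw a uniform subset $S\subseteq[n]$ of size $s\ge k$, and let $\mathbf G_v$ consist of the columns of $\mathbf K_v$ indexed by $S$. All views share $S$, since (2) adds their columns. Let $\mathbf K^*$ and $\mathbf G^*$ be the outputs $\mathbf A^{(t)}$ on the inputs $\{\mathbf K_v\}$ and $\{\mathbf G_v\}$, where $1\le t<T$. As in the proof of Liang et al., the two runs are compared at the same iteration. We need their eigengap assumption only for the full run.

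**Assumption 5.1.** In the run on $\{\mathbf K_v/n\}$, the $k$-th and $(k+1)$-th singular values of every matrix passed to $\mathcal M_k$ differ by at least a constant $c>0$.

**Theorem 5.2** (Theorem 5.2 and Corollary 5.3 of Liang et al.). *Let Assumption 5.1 hold, and let $\mathbf U$ and $\mathbf H$ contain $k$ leading left singular vectors of $\mathbf G^*$ and $\mathbf K^*$. With probability at least $1-e^{-\xi^2}$, both*
$$
\Big\|\frac1{ns}\mathbf G^*(\mathbf G^*)^\top-\frac1{n^2}\mathbf K^*(\mathbf K^*)^\top\Big\|_{\mathrm F}
\quad\text{and}\quad
\|\mathbf U\mathbf U^\top-\mathbf H\mathbf H^\top\|_{\mathrm F}
$$
*are at most $(1+4/c^2)^{2t}\varepsilon$, where*
$$
\varepsilon=\sqrt{8\big(\xi^2+\log(2T(V+1))\big)}\sqrt{\frac1s-\frac1n}\ \precsim\ \big(\xi+\sqrt{\log T}\big)\sqrt{\frac1s-\frac1n}.
$$

**Remark.** The Frobenius bound implies the original operator norm bound. The prefactor depends on the number of iterations. This is also the case in Liang et al., who regard $T$ and $V$ as constants and absorb one factor per iteration in their Eq. (25). Their Eqs. (22)–(23) compare Gram matrices of averages without estimating the cross terms. We avoid those terms by comparing the sampled iterates directly with columns of the full iterates.

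## 6. Conclusions and Limitations

Conditioning on midpoints reduces the concentration of a Gaussian kernel matrix to a scalar integral, with no loss in the rate or the probability. The anchor guarantee follows separately, because truncation almost commutes with column sampling. Three limitations remain.

1. The midpoint argument needs Gaussian noise and a radial kernel. This covers the theorem of Liang et al., but not the wider setting of Amini & Razaee (2021).
2. We have not optimized constants. Our factor $\sqrt{32}\,L\tau$ is twice the one that Amini & Razaee obtain from sharp Gaussian concentration.
3. The prefactor in Theorem 5.2 is exponential in $t$, and we claim no bound uniform in the number of iterations.

## A. Proof

### A.1. The proof of Theorem 4.1

For $\mathbf m\ne\mathbf 0$, dividing (1) by $\|\mathbf m+\mathbf w\|+\|\mathbf m-\mathbf w\|\ge2\|\mathbf m\|$ gives
$$
\big|\|\mathbf m+\mathbf w\|-\|\mathbf m-\mathbf w\|\big|\le2\big|\langle\mathbf m/\|\mathbf m\|,\mathbf w\rangle\big|. \tag{3}
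$$
With the convention $\mathbf 0/0=\mathbf 0$, this also holds for $\mathbf m=\mathbf 0$.

*Proof of Theorem 4.1.* Put $\tau=\sigma_\infty/\sqrt d$, which we may assume positive, and let $L=1/(\sqrt e\,\delta)$ be the Lipschitz constant of $r\mapsto e^{-r^2/(2\delta^2)}$. Take an independent copy $(\mathbf x_i')$ of the data, with kernel matrix $\mathbf K'$, and define
$$
\mathbf m_i=\frac{\mathbf x_i+\mathbf x_i'}2,\qquad
\mathbf w_i=\frac{\mathbf x_i-\mathbf x_i'}2,\qquad
\mathbf u_{ij}=\frac{\mathbf m_i-\mathbf m_j}{\|\mathbf m_i-\mathbf m_j\|},\qquad
g_{ij}=\frac{\langle\mathbf u_{ij},\mathbf w_i\rangle}{\sqrt2\,\tau}.
$$
The $2n$ vectors $\mathbf m_i,\mathbf w_i$ are jointly Gaussian and uncorrelated, hence independent. Each $\mathbf w_i$ is centered with covariance at most $(\tau^2/2)\mathbf I_d$. Therefore, given the midpoints $(\mathbf m_i)$:

- the rows of the matrix $(g_{ij})$ are independent, since row $i$ depends only on $\mathbf w_i$;
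- each $g_{ij}$ is a centered Gaussian of variance at most $1/4$, so $e^{g_{ij}^2}$ has mean at most $\sqrt2$.

Applying (3) with $\mathbf m=\mathbf m_i-\mathbf m_j$ and $\mathbf w=\mathbf w_i-\mathbf w_j$, we get
$$
(K_{ij}-K'_{ij})^2\le4L^2\langle\mathbf u_{ij},\mathbf w_i-\mathbf w_j\rangle^2=8L^2\tau^2(g_{ij}+g_{ji})^2\le16L^2\tau^2(g_{ij}^2+g_{ji}^2).
$$
Thus $\|\mathbf K-\mathbf K'\|_{\mathrm F}^2/\kappa\le\sum_i\frac1n\sum_jg_{ij}^2$, where $\kappa=32nL^2\tau^2$. Jensen's inequality, used first for the expectation over $\mathbf K'$ and then for the average over $j$, yields
$$
\mathbb E\,e^{\|\mathbf K-\mathbb E\mathbf K\|_{\mathrm F}^2/\kappa}
\le\mathbb E\,e^{\|\mathbf K-\mathbf K'\|_{\mathrm F}^2/\kappa}
\le\mathbb E\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^ne^{g_{ij}^2}\Big)
\le(\sqrt2)^n\le e^n.
$$
The third inequality follows from the two properties above by conditioning on the midpoints.

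By Markov's inequality, $\|\mathbf K-\mathbb E\mathbf K\|_{\mathrm F}^2\le\kappa(n+\xi^2)$ with probability at least $1-e^{-\xi^2}$. Since $32/e<16$, on this event
$$
\frac1n\|\mathbf K-\mathbb E\mathbf K\|_{\mathrm F}\le\sqrt{32}\,L\tau\sqrt{1+\frac{\xi^2}n}\le\frac{4\sigma_\infty}{\delta\sqrt d}\Big(1+\frac\xi{\sqrt n}\Big).\qquad\square
$$

### A.2. The proof of Theorem 5.2

We start with the two standard facts credited in Section 2.2.

**Lemma A.1.** *Let $\mathbf y_1,\dots,\mathbf y_n$ be Euclidean vectors of norm at most $1$. Let $S$ be a uniform $s$-subset of $[n]$, and put $\rho^2=1/s-1/n$. For every $a>0$,*
$$
\Pr\Big(\Big\|\frac1s\sum_{j\in S}\mathbf y_j-\frac1n\sum_{j=1}^n\mathbf y_j\Big\|>a\rho\Big)\le2e^{-a^2/8}.
$$

*Proof of Lemma A.1.* The case $s=n$ is trivial. Otherwise, generate $S$ by deleting uniformly chosen indices one at a time, and let $\bar{\mathbf y}_m$ be the average when $m$ indices remain. Deleting $j$ changes this average by $\mathbf D=(\bar{\mathbf y}_{m-1}-\mathbf y_j)/m$, which has conditional mean zero and norm at most $b=2/m$.

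With $\mathbf z=\bar{\mathbf y}_m-\bar{\mathbf y}_n$, we have $\|\mathbf z+\mathbf D\|^2\le\|\mathbf z\|^2+b^2+2\langle\mathbf z,\mathbf D\rangle$. The right side lies between $(\|\mathbf z\|-b)^2$ and $(\|\mathbf z\|+b)^2$, and its conditional mean is the midpoint of that interval. The function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex, as its power series shows. Hence, given the earlier deletions,
$$
\mathbb E\cosh(\lambda\|\mathbf z+\mathbf D\|)\le\frac12\sum_\pm\cosh\big(\lambda(\|\mathbf z\|\pm b)\big)=\cosh(\lambda\|\mathbf z\|)\cosh(\lambda b).
$$
Now $\cosh(\lambda b)\le e^{2\lambda^2/m^2}$ and $\sum_{m=s+1}^nm^{-2}\le\rho^2$, so $\mathbb E\cosh(\lambda\|\bar{\mathbf y}_s-\bar{\mathbf y}_n\|)\le e^{2\lambda^2\rho^2}$. Markov's inequality with $\lambda=a/(4\rho)$ finishes the proof. $\square$

**Lemma A.2.** *Let $\boldsymbol\Pi$ and $\widehat{\boldsymbol\Pi}$ project onto $k$ leading eigenvectors of symmetric matrices $\mathbf C$ and $\widehat{\mathbf C}$. If $\lambda_k(\mathbf C)-\lambda_{k+1}(\mathbf C)\ge\gamma>0$, then $\|\boldsymbol\Pi-\widehat{\boldsymbol\Pi}\|_{\mathrm F}\le2\|\mathbf C-\widehat{\mathbf C}\|_{\mathrm F}/\gamma$.*

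*Proof of Lemma A.2.* Let $p_i\in[0,1]$ be the diagonal entries of $\widehat{\boldsymbol\Pi}$ in an ordered eigenbasis of $\mathbf C$. They sum to $k$, so $\sum_{i\le k}(1-p_i)=\sum_{i>k}p_i=\frac12\|\boldsymbol\Pi-\widehat{\boldsymbol\Pi}\|_{\mathrm F}^2$. Therefore
$$
\langle\mathbf C,\boldsymbol\Pi-\widehat{\boldsymbol\Pi}\rangle=\sum_{i\le k}\lambda_i(1-p_i)-\sum_{i>k}\lambda_ip_i\ge\frac\gamma2\|\boldsymbol\Pi-\widehat{\boldsymbol\Pi}\|_{\mathrm F}^2.
$$
Exchanging the two matrices gives $\langle\widehat{\mathbf C},\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\rangle\ge0$. Add the two inequalities and apply Cauchy–Schwarz. $\square$

*Proof of Theorem 5.2.* Let $\mathbf P=\sqrt{n/s}\,[\mathbf e_j]_{j\in S}\in\mathbb R^{n\times s}$. By homogeneity, we may run (2) on $\mathbf A_v=\mathbf K_v/n$ and on $\mathbf A_v\mathbf P=\mathbf G_v/\sqrt{ns}$. For each matrix $\mathbf B$ of the first run, let $\widehat{\mathbf B}$ be its counterpart in the second.

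Kernel entries lie in $[0,1]$, and neither averaging nor projecting increases the largest column norm. So the columns $\mathbf b_j$ of $\mathbf B$ have norm at most $1/\sqrt n$, and those of $\widehat{\mathbf B}$ have norm at most $1/\sqrt s$. In particular, $\mathbf B$, $\mathbf B\mathbf P$ and $\widehat{\mathbf B}$ have Frobenius norm at most $1$.

The first run passes at most $T(V+1)$ matrices $\mathbf B$ to $\mathcal M_k$, and none of them depends on $S$. Apply Lemma A.1 to $\mathbf y_j=n\mathbf b_j\mathbf b_j^\top$ and take a union bound. With probability at least $1-e^{-\xi^2}$, all these matrices satisfy
$$
\|\mathbf B\mathbf P(\mathbf B\mathbf P)^\top-\mathbf B\mathbf B^\top\|_{\mathrm F}\le\varepsilon.
$$
Work on this event, and put $\eta(\mathbf B)=2\|\widehat{\mathbf B}-\mathbf B\mathbf P\|_{\mathrm F}+\varepsilon$ and $q=1+4/c^2$. Consider one truncation, with projectors $\boldsymbol\Pi$ and $\widehat{\boldsymbol\Pi}$ in the two runs. The $k$-th eigengap of $\mathbf B\mathbf B^\top$ is at least $c^2$, so the triangle inequality and Lemma A.2 give
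$$
\|\widehat{\mathbf B}\widehat{\mathbf B}^\top-\mathbf B\mathbf B^\top\|_{\mathrm F}\le\eta(\mathbf B),\qquad
\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_{\mathrm F}\le2\eta(\mathbf B)/c^2. \tag{4}
$$
The identity
$$
\widehat{\boldsymbol\Pi}\widehat{\mathbf B}-\boldsymbol\Pi\mathbf B\mathbf P=\widehat{\boldsymbol\Pi}(\widehat{\mathbf B}-\mathbf B\mathbf P)+(\widehat{\boldsymbol\Pi}-\boldsymbol\Pi)\mathbf B\mathbf P
$$
then yields $\eta(\mathcal M_k(\mathbf B))\le q\,\eta(\mathbf B)$.

The inputs have $\eta=\varepsilon$, and averaging does not increase the largest value of $\eta$. The last matrix $\mathbf B$ to be truncated is preceded by $2t-1$ layers of truncations, so $\eta(\mathbf B)\le q^{2t-1}\varepsilon$. For this $\mathbf B$, the two quantities in the theorem are
$$
\|\widehat{\boldsymbol\Pi}\widehat{\mathbf B}\widehat{\mathbf B}^\top-\boldsymbol\Pi\mathbf B\mathbf B^\top\|_{\mathrm F}
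\quad\text{and}\quad
\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_{\mathrm F}.
$$
By (4), both are at most $(1+2/c^2)\eta(\mathbf B)\le q^{2t}\varepsilon$. $\square$
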